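# Nearest Low-Rank Matrices under Two-Sided Subspace Priors: Hardness and Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest rank-$r$ matrix to a given matrix is found by one singular value decomposition (SVD). This remains true when part of the column space is prescribed. We ask what happens when part of the row space is prescribed as well. We show that the problem becomes NP-hard, and that it has no polynomial-time approximation scheme unless P = NP. We then give a semidefinite relaxation and a rounding procedure that preserves the rank bound and both priors. Its squared error is at most $(1+\sqrt2)/2+\varepsilon\approx1.207$ times the optimum, whereas separate SVD truncation can lose a factor of 2, even after alternating refinement. Finally, suppose the input is a rank-$r$ matrix $M$ satisfying the priors, plus arbitrary noise of spectral norm at most $\sigma_r(M)/4$. Then the relaxation finds the nearest matrix exactly.

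## 1 Introduction

Much of low-rank estimation rests on the theorem of Eckart & Young (1936), by which a truncated SVD solves

$$\min_{Z\in\mathbb R^{m\times n}}\|T-Z\|_F^2\quad\text{subject to}\quad \operatorname{rank}(Z)\le r.$$

The solution is the maximum-likelihood estimate under Gaussian noise. It is also the projection step of many recovery algorithms.

Anonymous (2027) study rank-$r$ matrices whose column space contains a known $r_1$-dimensional subspace $\mathcal U_1$. They count the degrees of freedom, and their PMR method projects out the prior to leave an ordinary problem of rank $r-r_1$. Their Theorem C.1 extends the count to matrices whose row space also contains a known $s_1$-dimensional subspace $\mathcal V_1$. They give no algorithm for this two-sided model. Its most basic estimation problem, in which every entry is observed, is

$$\mathrm{OPT}=\inf\big\{\|T-Z\|_F^2:\ \operatorname{rank}(Z)=r,\ \mathcal U_1\subseteq\operatorname{col}(Z),\ \mathcal V_1\subseteq\operatorname{row}(Z)\big\}.\tag{1}$$

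Many constrained versions of the Eckart–Young problem are solved by an SVD. One can fix some columns (Golub et al., 1987), confine both spaces to known subspaces (Friedland & Torokhti, 2007), or add regression terms on both sides (Gabriel, 1978). This suggests a question that, to our knowledge, has not been asked: **is there an Eckart–Young theorem for two-sided partial priors?** The best guarantee we know for general ranks is a factor of 2. It comes from the standard argument used for higher-order SVD and hierarchical matrices (De Lathauwer et al., 2000; Amsel et al., 2025). Appendix A discusses earlier work further.

We answer the question with three results.

- **Hardness.** Problem (1) is NP-hard to approximate within some absolute constant factor $1+\varepsilon_0$ (Theorem 3.1).
- **Approximation.** A polynomial-time algorithm improves the factor 2 to $(1+\sqrt2)/2+\varepsilon$, for all ranks and all priors (Theorem 4.1).
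- **Exactness.** The relaxation behind this algorithm solves (1) exactly once the spectral signal-to-noise ratio is at least 4 (Theorem 4.2).

Proofs are in Appendix B. Appendix C treats the case of few missing directions and derives a consequence for hierarchical matrices.

## 2 Projection under subspace priors

We assume $r_1,s_1<r<\min(m,n)$, since otherwise one of the two spaces is known and an SVD suffices. Let $\mathcal M$ be the closure of the feasible set of (1). Choose orthonormal coordinates in which $\mathcal U_1$ and $\mathcal V_1$ are spanned by the last coordinate vectors, and write

$$T=\begin{bmatrix}D&C\\B&A\end{bmatrix},\qquad D\in\mathbb R^{(m-r_1)\times(n-s_1)}.$$

Put $P=CC^T+DD^T$ and $Q=B^TB+D^TD$. For symmetric $X,Y$ of orders $m-r_1$ and $n-s_1$, define

$$\mathcal K=\{(X,Y):\ 0\preceq X\preceq I,\ \ 0\preceq Y\preceq I,\ \ \operatorname{tr}X=m-r,\ \ \operatorname{tr}Y=n-r\}.$$

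A pair of orthogonal projectors in $\mathcal K$ records the directions that an approximation discards.

**Proposition 2.1** (Projector form). *The set $\mathcal M$ consists of the matrices whose first $m-r_1$ rows have rank at most $r-r_1$ and whose first $n-s_1$ columns have rank at most $r-s_1$. Moreover, $\mathrm{OPT}$ is the minimum over projector pairs in $\mathcal K$ of*

$$R(X,Y)=\langle P,X\rangle+\langle Q,Y\rangle-\|XDY\|_F^2\tag{2}$$

$$=\langle CC^T+\tfrac12DD^T,X\rangle+\langle B^TB+\tfrac12D^TD,Y\rangle+\tfrac12\|XD-DY\|_F^2.\tag{3}$$

*The matrix $Z(X,Y)=\operatorname{diag}(I-X,I)\,T\operatorname{diag}(I-Y,I)$ lies in $\mathcal M$ and has squared error $R(X,Y)$.*

When $s_1=0$, the second rank condition follows from the first, so one truncated SVD solves (1). With two priors, the obvious method is *separate truncation*, which minimizes $\langle P,X\rangle$ and $\langle Q,Y\rangle$ independently. Write $R_0$ for its squared error. Since $R$ lies between the maximum and the sum of these two terms,

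$$\mathrm{OPT}\le R_0\le2\,\mathrm{OPT}.\tag{4}$$

**Remark 2.1.** The factor 2 is sharp. Take $m=n=3$, $r=2$, $r_1=s_1=1$, $D=\operatorname{diag}(1,0)$ and $C=B^T=(0,\tau)^T$, with $\tau<1$ close to 1. Separate truncation chooses $X=Y=e_2e_2^T$, with error $2\tau^2$. Alternating minimization stays at this pair. The pair $X=Y=e_1e_1^T$ has error 1.

## 3 Hardness under two-sided priors

We reduce from Max-Cut in three steps. A *reflection* is a symmetric orthogonal matrix. For a square matrix $S$ of order $N$, write $|S|=\|S\|_F/\sqrt N$.

First, problem (1) contains the least-squares problem for a Sylvester equation whose unknowns are reflections. For $N\times N$ matrices $D,F$ and an integer $0<a<N$, define

$$g=\min\big\{|Z_1D-DZ_2-F|:\ Z_1,Z_2\text{ reflections of trace }2a-N\big\}.\tag{5}$$

**Lemma 3.1** (Embedding). *Let $D$ be diagonal with entries in $4\mathbb Z$, and let $F$ be an antisymmetric integer matrix. Put $E=FD-DF$ and $\lambda=\max_i\big(2D_{ii}^2+\sum_j|E_{ij}|\big)$. In time polynomial in $N$ and $\lambda$, one can construct an instance of (1) with $r-r_1=r-s_1=N-a$ and*

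$$8\,\mathrm{OPT}=Ng^2-\|F\|_F^2+4\lambda a.\tag{6}$$

Second, a large $D$ forces both reflections close to one block-diagonal reflection $Z$. The remaining cost is

$$\psi(Z)=\tfrac12|ZF+FZ|.$$

**Lemma 3.2** (Perturbation). *Let $D=tJ$, where $t>0$ and $J=\operatorname{diag}(I,2I,\dots,cI)$. Let $F$ be antisymmetric with zero diagonal blocks, and put $f=\|F\|_2$.*

*(a) Every block-diagonal reflection $Z$ of trace $2a-N$ satisfies $g\le\psi(Z)+c^3f^2/t$.*

*(b) Some block-diagonal reflection $Z$, with trace within $6Nf/t$ of $2a-N$, satisfies $g\ge\psi(Z)-6f^2/t$.*

To obtain a constant gap we must keep $c$ bounded. The blocks are then large, and each ranges over a continuum of reflections. The third step makes this choice discrete using only three constraints.

**Lemma 3.3** (Rigidity). *Given $\nu\ge2$, one can construct in time polynomial in $\nu$ an integer $k>\nu$ and permutation matrices $O_1,O_2,O_3$ on $\mathbb R^\nu\otimes\mathbb R^k$ with the following properties. Each $O_j$ commutes with every $\operatorname{diag}(x)\otimes I$. For every reflection $Z$ there is an $x\in\{\pm1\}^\nu$ such that*

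$$|Z-\operatorname{diag}(x)\otimes I|=O\Big(\max_j|ZO_j-O_jZ|+k^{-1/2}\Big),$$

*with an absolute implied constant.*

Together, these lemmas give our first main result.

**Theorem 3.1** (No approximation scheme). *There is an absolute constant $\varepsilon_0>0$ such that approximating $\mathrm{OPT}$ within a factor $1+\varepsilon_0$ is NP-hard. This holds even when $\mathcal U_1=\mathcal V_1$ is a coordinate subspace and $T$ is a symmetric integer matrix with bounded entries and a bounded number of nonzeros per row.*

**Remark 3.1.** Projection onto either rank condition of Proposition 2.1 takes one SVD. The hardness comes from their overlap in the block $D$. Unless P = NP, no polynomial-time analogue of PMR can reduce the two-sided projection to ordinary low-rank approximation.

## 4 Algorithms based on a convex relaxation

### 4.1 The relaxation

The coupling term in (2) can be bounded by splitting $D=W+(D-W)$ and charging one part to each side. For $(X,Y)\in\mathcal K$, define the convex function

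$$H(X,Y)=\max_W\ \langle P-2WW^T,X\rangle+\langle Q-2(D-W)^T(D-W),Y\rangle.\tag{7}$$

Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $X$ and $Y$, with eigenvalues $x_i$ and $y_j$. Put $d_{ij}=u_i^TDv_j$. For rounding we use

$$L(X,Y)=\langle CC^T,X\rangle+\langle B^TB,Y\rangle+\sum_{i,j}d_{ij}^2\max(x_i,y_j).\tag{8}$$

Grouping the terms by eigenspaces shows that $L$ does not depend on the choice of eigenbases.

**Lemma 4.1** (Comparison). *Minimizing $H$ over $\mathcal K$ is a semidefinite program with matrix inequalities of order $O(mn)$. On projector pairs, $H=L=R$. On all of $\mathcal K$,*

$$L\le\kappa H,\qquad \kappa=\frac{1+\sqrt2}{2}.$$

### 4.2 Rounding with exact ranks

Thresholding the spectra of $X$ and $Y$ at a common uniform point of $[0,1]$ gives projectors of expected cost $L(X,Y)$. Their ranks, however, are correct only on average. We keep both traces fixed by alternating two steps.

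Put $\bar n=m+n$, fix $\delta>0$, and define

$$\Phi(X,Y)=L(X,Y)-\delta\big(\|X\|_F^2+\|Y\|_F^2\big).$$

A *level* is a number in $(0,1)$ that is an eigenvalue of $X$ or $Y$. Its *multiplicity vector* in $\mathbb Z^2$ lists its multiplicities in $X$ and in $Y$.

**(i) Merging.** Suppose the multiplicity vectors are linearly dependent. Keep the eigenspaces fixed and move the levels along a linear dependence, until two levels meet or one reaches 0 or 1. Of the two directions, take the one ending at the smaller $\Phi$. Repeat until the vectors are independent.

**(ii) Splitting.** At each level, take an SVD of the block of $D$ between the two eigenspaces, and use the singular vectors as their bases. Group these vectors into *atoms*. A matched left and right vector form an atom of type $(1,1)$. An unmatched vector is an atom of type $(1,0)$ or $(0,1)$. Choose a nontrivial linear dependence among the types of all atoms, with coefficients in $\{0,\pm1\}$. Shift the eigenvalue of each atom by $h$ times its coefficient, choosing $h=\pm1/(2\bar n^2)$ to give the smaller $\Phi$.

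**Lemma 4.2** (Rounding). *Start at a point of $\mathcal K$ where $L=L_0$, and alternate (i) and (ii) until no level remains. Both steps are well defined. The process ends after at most $4\bar n^4(\bar n+L_0/\delta)$ splitting steps, at a projector pair in $\mathcal K$ with $R\le L_0+\delta\bar n$.*

> **Algorithm 1** (Relax and round)
>
> **Input:** $T$, the priors, the rank $r$, and $\varepsilon\in(0,1]$.
>
> 1. Compute the separate truncation. If $R_0=0$, return it.
> 2. Minimize $H$ over $\mathcal K$ to additive accuracy $\varepsilon R_0/8$.
> 3. Round as in Lemma 4.2, with $\delta=\varepsilon R_0/(4\bar n)$.
>
> **Output:** $Z(X,Y)$.

As usual, we count an SVD as a polynomial-time operation.

**Theorem 4.1** (Approximation guarantee). *For every input, Algorithm 1 returns $Z\in\mathcal M$ with*

$$\|T-Z\|_F^2\le\Big(\frac{1+\sqrt2}{2}+\varepsilon\Big)\mathrm{OPT}.$$

*It uses one semidefinite program and $O((m+n)^5/\varepsilon)$ SVDs.*

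In the unsquared Frobenius norm, the factor falls from $\sqrt2$ to less than $1.1$ for small $\varepsilon$.

### 4.3 Exact projection under bounded noise

When the data come from the model with moderate noise, no rounding is needed.

**Theorem 4.2** (Exactness). *Let $T=M+\Xi$, where $M$ has rank $r$ and satisfies both priors, and $\|\Xi\|_2\le\sigma_r(M)/4$. Then $H$ has a unique minimizer $(X,Y)$ on $\mathcal K$. It is a projector pair, and $Z(X,Y)$ is the unique nearest matrix to $T$ in $\mathcal M$.*

**Remark 4.1.** No incoherence or condition-number assumption is needed. For independent $\mathcal N(0,\sigma^2)$ noise entries, the hypothesis holds with probability at least $1-e^{-t^2/2}$ when $\sigma_r(M)\ge4\sigma(\sqrt m+\sqrt n+t)$. The relaxation then gives the maximum-likelihood estimate.

## 5 Conclusion

One partial subspace prior preserves the Eckart–Young theorem, while two make projection NP-hard to approximate. A single convex relaxation comes within a factor $(1+\sqrt2)/2$ on every input and is exact at a constant signal-to-noise ratio. Our $\varepsilon_0$ is small, and we have not determined where the best polynomial-time factor lies between $1+\varepsilon_0$ and $(1+\sqrt2)/2$.

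## A Related work

**Nearness problems.** Friedland & Torokhti (2007), Li & Lim (2023) and Wang et al. (2026) solve problems whose approximant has the form $BZC$ with $B,C$ given. Noferini & Poloni (2026) survey the area. In those problems the known subspaces contain the column and row spaces. In (1) the inclusions are reversed. Gabriel (1978) fits $U_1S+S'V_1^T$ plus a low-rank term, where $U_1,V_1$ are known and $S,S'$ are unrestricted. In (1) the bound on the total rank couples these terms.

**Hardness and approximation.** NP-hardness is known for weighted low-rank approximation (Gillis & Glineur, 2011), tensor approximation (Hillar & Lim, 2013), and general quadratic objectives on a Grassmannian (Lai et al., 2024). Those problems allow arbitrary weights, tensors or quadratic forms. Problem (1) is unweighted, and its only nonlinear term is $\|XDY\|_F^2$ for one matrix $D$. The closest algorithmic result is that of Amsel et al. (2025). They prove a factor of 2 per level for independently chosen row and column bases in hierarchical approximation, and (4) is the same argument.

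**Borrowed techniques.** Lemma 3.2 follows the idea of second-order perturbation gadgets (Kempe et al., 2006). Lemma 3.3 uses the passage from Cayley expanders to expansion under conjugation, as in Harrow (2008). Formula (7) rests on the variational form of the parallel sum (Anderson & Duffin, 1969). Bertsimas et al. (2021) develop related matrix-convex relaxations of projector variables. The function $L$ is a spectral version of the extension of Lovász (1983), and thresholding two spectra at a common point goes back to Connes (1976). Our rounding adapts pipage rounding (Ageev & Sviridenko, 2004) by changing bases at every splitting step. Theorem 4.2 follows the dual-certificate strategy used, for example, by Bandeira et al. (2017).

## B Proofs of main results

### B.1 Proof of Proposition 2.1

Consider the matrices $Z$ with $\operatorname{col}(Z)\subseteq\mathcal U$ and $\operatorname{row}(Z)\subseteq\mathcal V$ for some $r$-dimensional $\mathcal U\supseteq\mathcal U_1$ and $\mathcal V\supseteq\mathcal V_1$. This set is closed, because Grassmannians are compact. Its rank-$r$ members are dense in it and are exactly the feasible points of (1). So it equals $\mathcal M$.

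The dimension of $\operatorname{col}(Z)+\mathcal U_1$ is $r_1$ plus the rank of the first $m-r_1$ rows of $Z$. This and the transposed statement give the two rank conditions.

For fixed $\mathcal U,\mathcal V$, the unique best approximation is $P_{\mathcal U}TP_{\mathcal V}$. Here $P_{\mathcal U}=\operatorname{diag}(I-X,I)$ and $P_{\mathcal V}=\operatorname{diag}(I-Y,I)$ for a projector pair in $\mathcal K$. Adding the squared norms of the discarded rows and columns, and subtracting that of their overlap, gives (2). The identity $\langle XD,DY\rangle=\|XDY\|_F^2$ gives (3). ∎

### B.2 Proof of Lemma 3.1

The matrix $E$ is symmetric, has zero diagonal, and has entries in $4\mathbb Z$. Hence $S=(\lambda I-2D^2-E)/4$ is a symmetric integer matrix with $S_{ii}\ge\sum_{j\ne i}|S_{ij}|$.

Let $C$ have $|S_{ij}|$ columns equal to $e_i+\operatorname{sign}(S_{ij})e_j$ for each $i<j$, and $S_{ii}-\sum_{j\ne i}|S_{ij}|$ columns equal to $e_i$ for each $i$. Then $CC^T=S$. Take $B=C^T$ and $A=0$. Let $r_1=s_1$ be the number of columns of $C$, and put $r=r_1+N-a$.

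Projector pairs in $\mathcal K$ correspond to the reflections $Z_1=2X-I$ and $Z_2=2Y-I$ of trace $2a-N$. With $\Delta=Z_1D-DZ_2$, formula (3) becomes

$$8R=\|\Delta\|_F^2+\langle\lambda I-E,\ Z_1+Z_2+2I\rangle=\|\Delta\|_F^2-\langle E,Z_1+Z_2\rangle+4\lambda a.$$

The symmetric parts of $FD$ and $DF$ are $E/2$ and $-E/2$. Therefore $2\langle\Delta,F\rangle=\langle E,Z_1+Z_2\rangle$, and

$$8R=\|\Delta-F\|_F^2-\|F\|_F^2+4\lambda a.$$

Minimizing gives (6). ∎

### B.3 Proof of Lemma 3.2

We use the convention $\operatorname{sign}(0)=1$. For symmetric $S$, the matrix $\operatorname{sign}(S)$ is a nearest reflection to $S$ in Frobenius norm.

**(a)** Put $F_\pm=(F\pm ZFZ)/2$. Then $|F_+|=\psi(Z)$. The matrix $F_-$ is antisymmetric, has zero diagonal blocks, and anticommutes with $Z$. Define $\Omega$ blockwise by

$$\Omega_{ii}=0,\qquad \Omega_{ij}=\frac{(F_-)_{ij}}{t(j-i)}.$$

Then $\Omega$ is symmetric, anticommutes with $Z$, and satisfies $\Omega D-D\Omega=F_-$ and $\|\Omega\|_2\le cf/t$.

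Since $(Z+s\Omega)^2=I+s^2\Omega^2$, the matrix $Z+s\Omega$ is invertible for every real $s$. So $Z'=\operatorname{sign}(Z+\Omega)$ has the same trace as $Z$. The same identity gives $\|Z'-Z-\Omega\|_2\le\|\Omega\|_2^2/2$. Because $Z$ commutes with $D$, we have $(Z+\Omega)D-D(Z+\Omega)-F=-F_+$. Hence

$$|Z'D-DZ'-F|\le\psi(Z)+\|D\|_2\|\Omega\|_2^2\le\psi(Z)+c^3f^2/t.$$

**(b)** Let $Z_1,Z_2$ attain (5), and put $\Delta=Z_1D-DZ_2$. Two equal diagonal reflections show that $g\le|F|\le f$. Thus $|\Delta|\le2f$.

Put $S=(Z_1+Z_2)/2$ and $\Theta=(Z_1-Z_2)/2$. Then

$$\Delta/t=(SJ-JS)+(\Theta J+J\Theta).$$

The first summand is antisymmetric and the second is symmetric, so each has norm at most $2f/t$. Their $(i,j)$ blocks are $(j-i)S_{ij}$ and $(i+j)\Theta_{ij}$. If $S_0$ is the block-diagonal part of $S$, it follows that $|S-S_0|\le2f/t$ and $|\Theta|\le f/t$. Hence $|Z_i-S_0|\le3f/t$ for $i=1,2$.

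The reflection $Z=\operatorname{sign}(S_0)$ is block diagonal and is at least as close to $S_0$ as $Z_1$ is. So $|Z-Z_i|\le6f/t$, which gives the trace bound.

Finally, $Z_1^2=Z_2^2=I$ implies $Z_1\Delta+\Delta Z_2=0$. Therefore

$$g\ge\tfrac12|Z_1(\Delta-F)+(\Delta-F)Z_2|=\tfrac12|Z_1F+FZ_2|\ge\psi(Z)-6f^2/t.\qquad∎$$

### B.4 Proof of Lemma 3.3

Choose a prime $\ell\in[\nu,2\nu]$ and put $k=\ell+1$. By Selberg's theorem, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_\ell)$ with generators

$$\gamma_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad \gamma_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$

form an expander family (Lubotzky, 1994, Section 4.4). We use the following equivalent statement. There is an absolute constant $K_0$ such that, in every orthogonal representation $\rho$ of this group, every vector $v$ lies within $K_0\max_j\|\rho(\gamma_j)v-v\|$ of its group average.

Let $V_\gamma$ be the permutation matrix of $\gamma$ on the $k$ points of the projective line. Let $\Sigma$ be a cyclic shift on $k$ points. Define

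$$O_1=I\otimes V_{\gamma_1},\qquad O_2=I\otimes V_{\gamma_2},\qquad O_3=\operatorname{diag}(\Sigma,\Sigma^2,\dots,\Sigma^\nu).$$

These matrices are block diagonal, so they commute with $\operatorname{diag}(x)\otimes I$.

Given a reflection $Z$, put $\eta=\max_j|ZO_j-O_jZ|+k^{-1/2}$. Let $\bar Z$ be the average of $Z$ under conjugation by the matrices $I\otimes V_\gamma$. Then $|Z-\bar Z|\le K_0\eta$ and $\|\bar Z\|_2\le1$. The action on the projective line is doubly transitive, so

$$\bar Z=S\otimes(I-\Pi)+S'\otimes\Pi,$$

where $\Pi$ projects onto the constant vector and $\|S\|_2,\|S'\|_2\le1$. Since $\Pi$ has rank one, $|\bar Z-S\otimes I|\le2k^{-1/2}$. Thus $|Z-S\otimes I|=O(\eta)$.

It follows that the commutator of $S\otimes I$ with $O_3$ has norm $O(\eta)$. Its $(i,j)$ block is $S_{ij}(\Sigma^j-\Sigma^i)$, whose squared Frobenius norm is $2kS_{ij}^2$ for $i\ne j$. So the off-diagonal part of $S$ has norm $O(\eta)$. Hence $|Z-S_0\otimes I|=O(\eta)$, where $S_0$ is the diagonal part of $S$. Replacing $S_0\otimes I$ by its nearest reflection $\operatorname{sign}(S_0)\otimes I$ at most doubles this distance. ∎

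### B.5 Proof of Theorem 3.1

There is a constant $\zeta>0$ for which it is NP-hard to estimate, within $\zeta\nu$, the maximum cut of a $\nu$-vertex graph of maximum degree three (Berman & Karpinski, 1999; Alimonti & Kann, 2000). Let $\Gamma$ be the adjacency matrix of such a graph. Let $u(x)$ count the edges left uncut by $x\in\{\pm1\}^\nu$. Put $u_*=\min_xu(x)$ and $\beta=\sqrt{2u_*/(3\nu)}\le1$.

**Step 1: Construction.** Use $c=6$ blocks of order $\nu k$, so that $N=6\nu k$, and take $a=N/2$. For an integer $w\ge1$, let $F$ be the antisymmetric matrix whose nonzero blocks above the diagonal are

$$F_{i,i+1}=wI\ \ (1\le i\le5),\qquad F_{j,j+3}=wO_j\ \ (1\le j\le3),\qquad F_{13}=\Gamma\otimes I.$$

Then $f\le6w$. Take $D=tJ$ with $t=4w^3$. For a block-diagonal reflection $Z$ with blocks $Z^{(1)},\dots,Z^{(6)}$,

$$\psi(Z)^2=\frac1{12}\sum_{i<j}\big|Z^{(i)}F_{ij}+F_{ij}Z^{(j)}\big|^2.\tag{9}$$

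**Step 2: Cuts give reflections.** Set $Z^{(i)}=(-1)^{i-1}\operatorname{diag}(x)\otimes I$. This $Z$ has trace zero. Every term of (9) vanishes except the $(1,3)$ term, which equals $8u(x)/\nu$. An optimal cut therefore gives $\psi(Z)=\beta$.

**Step 3: Reflections give cuts.** We claim that every block-diagonal reflection, of any trace, satisfies

$$\psi(Z)\ge\beta-O(w^{-1}+\nu^{-1/2}).$$

We may assume $\psi(Z)\le1$. The $(i,i+1)$ terms of (9) give $|Z^{(i)}-(-1)^{i-1}Z^{(1)}|=O(1/w)$. The $(j,j+3)$ terms then give $|Z^{(1)}O_j-O_jZ^{(1)}|=O(1/w)$. By Lemma 3.3, both $Z^{(1)}$ and $Z^{(3)}$ lie within $O(w^{-1}+\nu^{-1/2})$ of one matrix $\operatorname{diag}(x)\otimes I$ with $x\in\{\pm1\}^\nu$. Since $\|\Gamma\|_2\le3$, the $(1,3)$ term alone proves the claim.

**Step 4: The gap.** We have $f^2/t=O(1/w)$. Lemma 3.2 and Steps 2 and 3 give an absolute constant $K_1$ with

$$|g^2-\beta^2|\le K_1(w^{-1}+\nu^{-1/2}).$$

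Fix $w$ so that $K_1/w\le\zeta/6$. Graphs with $K_1\nu^{-1/2}>\zeta/6$ have bounded size and can be solved directly. For all others, $|g^2-\beta^2|\le\zeta/3$.

Now apply Lemma 3.1. With $w$ fixed, $\lambda$ is bounded. So $T$ has the stated form, and $\mathrm{OPT}\le\|T\|_F^2\le K_2N$ for a constant $K_2$. Put $\varepsilon_0=\zeta/(24K_2)$. By (6), a $(1+\varepsilon_0)$-approximation of $\mathrm{OPT}$ determines $g^2$ within $\zeta/3$. It thus determines $\beta^2$ within $2\zeta/3$, and $u_*$ within $\zeta\nu$. ∎

### B.6 Proof of Lemma 4.1

In the eigenbases of $X$ and $Y$, the maximization in (7) separates over the entries of $W$. With the convention $0/0=0$,

$$\min_w\big(2xw^2+2y(d-w)^2\big)=\frac{2xy}{x+y}\,d^2.$$

Consequently,

$$H(X,Y)=\langle CC^T,X\rangle+\langle B^TB,Y\rangle+\sum_{i,j}d_{ij}^2\,\frac{x_i^2+y_j^2}{x_i+y_j}.$$

For $x,y\in\{0,1\}$, the last fraction equals $\max(x,y)=x+y-xy$. So $H=L=R$ on projector pairs. The inequality $L\le\kappa H$ follows term by term from

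$$\max_{0\le s\le1}\frac{1+s}{1+s^2}=\kappa,$$

where the maximum is attained at $s=\sqrt2-1$.

Finally,

$$\frac{x^2+y^2}{x+y}=\frac{x+y}2+\frac{(x-y)^2}{2(x+y)}.$$

By the Schur complement, $H$ is therefore the sum of the two linear terms in (3) and half the least $z$ satisfying

$$\begin{bmatrix}I\otimes X+Y\otimes I&\operatorname{vec}(XD-DY)\\ \operatorname{vec}(XD-DY)^T&z\end{bmatrix}\succeq0.\qquad∎$$

### B.7 Proof of Lemma 4.2

**Merging.** Moving along a dependence of the multiplicity vectors preserves both traces. The order of the levels is preserved along the segment, so $L$ is affine there and $\Phi$ is concave. At one endpoint $\Phi$ is therefore no larger than before. Each move removes a level, so at most $\bar n$ moves occur.

Afterwards there are at most two levels $\alpha_l$, with independent multiplicity vectors $\mu_l$. Both traces are integers, so

$$\sum_l\alpha_l\mu_l\in\mathbb Z^2.\tag{10}$$

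By Cramer's rule, the levels are rational with a common denominator at most $\bar n^2$. They are thus at least $\bar n^{-2}$ away from each other and from 0 and 1.

**Splitting.** Suppose a level remains. We first show that the list of atom types is dependent. Otherwise there are at most two atoms, of distinct types. Any two of $(1,0),(0,1),(1,1)$ form a basis of $\mathbb Z^2$. So (10) forces the eigenvalue of each atom to be an integer, which is a contradiction.

A dependent list contains either a repeated type or all three types. In both cases there is a dependence with coefficients in $\{0,\pm1\}$.

For $|h|\le1/(2\bar n^2)$, the shift stays in $\mathcal K$. We check that every term $d_{ij}^2\max(x_i,y_j)$ of (8) is affine in $h$.

- If $x_i\ne y_j$ before the shift, the separation above preserves their weak order.
- If $x_i=y_j\in\{0,1\}$, neither moves.
- If $u_i$ and $v_j$ lie in the same atom, their eigenvalues move together.
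- If they lie in different atoms of the same level, then $d_{ij}=0$ by the SVD.

Hence $\Phi$ is an affine function of $h$ minus $\delta h^2$ times the number of moved eigenvalues. At one of the two endpoints it drops by at least $\delta/(4\bar n^4)$.

**Termination.** On $\mathcal K$ we have $L\ge0$ and $\|X\|_F^2+\|Y\|_F^2\le\bar n$. So $\Phi$ starts at no more than $L_0$ and never falls below $-\delta\bar n$. This bounds the number of splitting steps. At the end, $R=L\le\Phi+\delta\bar n\le L_0+\delta\bar n$. ∎

### B.8 Proof of Theorem 4.1

Assume $R_0>0$. Lemma 4.1 gives $\min_{\mathcal K}H\le\mathrm{OPT}$. By (4), line 2 returns a point with $L_0\le\kappa(1+\varepsilon/4)\mathrm{OPT}$, and $\delta\bar n\le\varepsilon\,\mathrm{OPT}/2$. Lemma 4.2 now gives $R\le(\kappa+\varepsilon)\mathrm{OPT}$.

Since $L_0/\delta=O(\bar n/\varepsilon)$, there are $O(\bar n^5/\varepsilon)$ splitting steps. Each uses at most two SVDs. ∎

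### B.9 Proof of Theorem 4.2

Rescale so that $\sigma_r(M)=4$ and $\|\Xi\|_2\le1$. Put $q=r-r_1$. Let $(X_*,Y_*)$ be the projector pair given by the column and row spaces of $M$.

**Step 1: A candidate.** Minimize $R$ over the compact set of projector pairs in $\mathcal K$ with

$$\|X-X_*\|_2\le0.37,\qquad\|Y-Y_*\|_2\le0.37.$$

Let $(X,Y)$ be a minimizer, with associated subspaces $\mathcal U,\mathcal V$. Every principal angle between $\mathcal V$ and $\operatorname{row}(M)$ has cosine greater than $0.929$ and tangent less than $0.4$.

Let $G=[\,D(I-Y)\ \ C\,]$, which consists of the first $m-r_1$ rows of $TP_{\mathcal V}$. By (2), $R(\cdot,Y)$ equals $\langle GG^T,\cdot\rangle$ plus a constant on projectors.

Write $G=G_0+\Xi_0$, where $G_0$ consists of the corresponding rows of $MP_{\mathcal V}$ and $\|\Xi_0\|_2\le1$. The matrix $MP_{\mathcal V}$ has column space $\ker X_*\oplus\mathcal U_1$, and its $r$th singular value is at least $4\cdot0.929$. So $G_0$ has column space $\ker X_*$ and $\sigma_q(G_0)\ge3.716$. By Weyl's inequality,

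$$\sigma_q(G)\ge2.716,\qquad\sigma_{q+1}(G)\le1.\tag{11}$$

Let $\hat U\hat\Sigma\hat V^T$ be the rank-$q$ truncated SVD of $G$. Then $X_*\hat U=X_*\Xi_0\hat V\hat\Sigma^{-1}$ has spectral norm at most $1/2.716<0.37$. Hence $I-\hat U\hat U^T$, the unique minimizer of $R(\cdot,Y)$ over all projectors of rank $m-r$, lies in the neighborhood of $X_*$. So it equals $X$. The transposed argument applies to $Y$.

**Step 2: Residual bounds.** Choose bases in which $X=\operatorname{diag}(0,I)$ and $Y=\operatorname{diag}(0,I)$, and partition $D$ accordingly. By Step 1, the matrix $K=GG^T=P-DYD^T$ is block diagonal. Its definition and (11) give

$$K_{11}\succeq2.716^2I,\qquad K_{11}\succeq D_{11}D_{11}^T,\qquad D_{21}D_{21}^T\preceq K_{22}\preceq I.$$

The transposed argument gives $\|D_{12}\|_2\le1$.

Next, $\|(I-P_{\mathcal U})TP_{\mathcal V}\|_2=\|XG\|_2\le1$, so $\|(I-P_{\mathcal U})MP_{\mathcal V}\|_2\le2$. Every $z\in\operatorname{row}(M)$ satisfies $\|(I-P_{\mathcal V})z\|\le0.4\|P_{\mathcal V}z\|$. Thus $\|(I-P_{\mathcal U})M(I-P_{\mathcal V})\|_2\le0.8$, and $\|D_{22}\|_2\le1.8$.

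**Step 3: A certificate.** In (7), take

$$W=\begin{bmatrix}D_{11}/2&D_{12}\\0&D_{22}/2\end{bmatrix}.$$

The off-diagonal blocks of $2WW^T$ and $DYD^T$ agree. Therefore

$$P-2WW^T=\operatorname{diag}\Big(K_{11}-\tfrac12D_{11}D_{11}^T-D_{12}D_{12}^T,\ \ K_{22}+\tfrac12D_{22}D_{22}^T\Big).$$

The eigenvalues of the first block are at least $2.716^2/2-1>2.68$. Those of the second are at most $1+1.8^2/2=2.62$. So $X$ uniquely minimizes $\langle P-2WW^T,X'\rangle$ over $0\preceq X'\preceq I$ with $\operatorname{tr}X'=m-r$.

The matrix $(D-W)^T$ is obtained from $D^T$ by the rule that gives $W$ from $D$. So $Y$ uniquely minimizes the second term of (7) in the same way.

The linear function in (7) defined by this $W$ is a lower bound for $H$ on $\mathcal K$, and its unique minimizer is $(X,Y)$. Its value there is

$$\langle P,X\rangle+\langle Q,Y\rangle-\|D_{22}\|_F^2=R(X,Y)=H(X,Y).$$

Hence $(X,Y)$ uniquely minimizes $H$. It is then also the unique optimal projector pair, and B.1 shows that the nearest matrix is unique. ∎

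## C Extensions and discussion

### C.1 Few missing directions

Let $q=r-r_1$ and $p=r-s_1$ count the missing directions. The next result allows $r$ itself to be large.

**Theorem C.1.** *For rational $T$ and $\theta$, and coordinate priors, one can decide whether $\mathrm{OPT}\le\theta$ in time $(m+n)^{O((p+q)^2)}$ times a polynomial in the input length. This decision problem is W[1]-hard with parameter $p+q$.*

*Proof.* Let $U_2,V_2$ be unknown matrices with $q$ and $p$ columns, representing bases of $\ker X$ and $\ker Y$. Then $\mathrm{OPT}\le\theta$ exactly when the following system has a real solution $(U_2,V_2,z)$:

$$U_2^TU_2=I,\qquad V_2^TV_2=I,$$

$$\|U_2^TC\|_F^2+\|BV_2\|_F^2+\|U_2^TDV_2\|_F^2=\|T\|_F^2-\|A\|_F^2-\theta+z^2.$$

The sum of the squared residuals is a polynomial of degree four in $O((p+q)^2)$ quadratic forms. Grigoriev & Pasechnik (2005) decide whether a degree-$d$ polynomial in $k$ quadratic polynomials of $N$ variables has a real zero, in time $(dN)^{O(k)}$ times a polynomial in the bit length. This proves the upper bound.

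Maximizing a cut with exactly $q$ vertices on one side is W[1]-hard (Cai, 2008). Given a graph with adjacency matrix $\Gamma$ on $N$ vertices, apply Lemmas 3.1 and 3.2 with blocks of order one, $F_{ij}=\Gamma_{ij}$ for $i<j$, $a=N-q$ and $t=4N^8$. Here $c=N$ and $f\le N$.

The trace error in Lemma 3.2(b) is less than one, so it is zero. The diagonal reflections of this trace are the cuts in question, and $\psi^2=2u(x)/N$. Both error terms in Lemma 3.2 are at most $1/(4N^3)$, while $g,\psi\le N$. Hence $Ng^2/2$ is within $1/4$ of the least value of $u(x)$ over these cuts. By (6), a threshold test on $\mathrm{OPT}$ decides the cut problem, and the instance has $p=q$. ∎

### C.2 Hierarchical matrices

Amsel et al. (2025, Definition 2.3) study the class $\mathrm{HSS}(L,k)$ of hierarchically semi-separable matrices with $L$ levels and rank $k$. They approximate the nearest member within a factor $2L$ in squared error. Our reduction rules out an approximation scheme already at two levels.

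**Corollary C.1.** *With $k$ part of the input, the squared Frobenius distance to $\mathrm{HSS}(2,k)$ is NP-hard to approximate within some constant factor greater than one.*

*Proof.* Take the instance of B.5. Replace $C$ by a rational $N\times N$ matrix $C'$ with $\|C'C'^T-CC^T\|_2\le1/N$, and replace $B$ by $C'^T$. By (3), this changes $\mathrm{OPT}$ by at most 1. The gap in B.5 is proportional to $N$, so it survives.

Put $k=N/2$. Form a $4\times4$ block matrix with $D$ in position $(1,3)$, $C'$ in position $(1,2)$, $C'^T$ in position $(4,3)$, and zeros elsewhere. In every member of $\mathrm{HSS}(2,k)$, the off-diagonal parts of block row 1 and block column 3 have rank at most $k$. By Proposition 2.1, the squared distance is at least $\mathrm{OPT}$.

Conversely, place the three corresponding blocks of a nearest matrix in $\mathcal M$ in the same positions. Every off-diagonal block row and block column then has rank at most $k$. The only nonzero block between the index groups $\{1,2\}$ and $\{3,4\}$ is $(1,3)$, which also has rank at most $k$. This matrix lies in $\mathrm{HSS}(2,k)$ and has squared error $\mathrm{OPT}$. ∎
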